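# Convergence of Heuristic Search Value Iteration for One-Sided Partially Observable Stochastic Games by Counting Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic search value iteration (HSVI) approximates the value of a discounted one-sided partially observable stochastic game (one-sided POSG) by a lower and an upper bound. Horák, Bošanský, and Pěchouček (2017) showed that it reaches any prescribed precision by packing balls into the belief simplex at every depth of the search. We give a simpler proof: fix a finite grid of payoff vectors and count those lying below each bound. Every iteration raises the count for the lower bound or reduces the count for the upper bound. We obtain (1) a self-contained convergence proof without neighborhoods, packing, or a fixed-point theorem, (2) termination for any norm and Lipschitz constant in the upper bound, and (3) as a by-product, an iteration bound with about half the exponent given by packing.

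## Introduction

A defender who patrols an area or searches for an intruder rarely knows how much the opponent can see. One-sided POSGs take the cautious view that the opponent sees everything that has happened. The value of such a game depends on the defender's belief about the state, and the HSVI algorithm of Horák, Bošanský, and Pěchouček (2017) computes it approximately. Their main theorem (Theorem 3) states that the algorithm converges to any desired precision $\epsilon$.

The difficulty is that the opponent's mixed actions produce a continuum of beliefs, so the search need never visit the same belief twice. The known proof answers this geometrically. It establishes that the value function is Lipschitz and is the fixed point of a contraction. It then uses the Lipschitz continuity of both bounds to spread the effect of an update over a ball, whose radius must match the thresholds of the search. Finally, it bounds the depth, keeps a set of finished beliefs for each depth, and limits the growth of these sets by sphere packing.

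Our main contribution replaces this geometry with one rounding step. Suppose that an update moves a bound by more than $\eta$ at some belief. Take a linear function supporting the larger of its two versions there, and round the coefficients down to a grid of mesh $\eta$. The result lies below the larger version but not below the smaller one. The bounds move monotonically and the grid is finite, so this happens only finitely often. The beliefs and depths of different iterations are never compared.

First, we describe the game and one backup. Second, we verify the bounds one strategy at a time, which needs neither the Bellman equation nor any regularity of the value function. Third, we show that every iteration moves a bound, and we count. The only outside facts used are the minimax theorem and the existence of supporting hyperplanes. Finally, we discuss variants and sharpen the count.

One constant in the original paper needs correction. Its upper bound is made $(U-L)$-Lipschitz in the Euclidean norm, where $[L,U]$ is the range of payoffs. We prove termination for that setting too, but an example shows that its output need not enclose the value. We prove accuracy whenever the Lipschitz condition allows all vectors with entries in $[L,U]$. This includes the setting of the journal version (Horák et al. 2023), for every game.

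## Related Work

HSVI was introduced for POMDPs by Smith and Simmons (2004). The idea of examining the deepest call of an iteration goes back to them. The inequality in our Lemma 3 is its game version, due to Horák, Bošanský, and Pěchouček (2017, Lemmas 3 and 4(i)). Horák et al. (2023) give complete proofs along the original lines, and our Eqs. (1), (2) and (5) come from their treatment of strategy composition. We prove what we use from these works. Delage et al. (2022) carry the argument with balls at each depth over to general zero-sum POSGs, and Kaplowitz et al. (2026) extend the theorem to constrained action sets.

Related arguments appear in dual dynamic programming. Lan (2022) counts separated states at each stage, and Akian, Chancelier, and Tran (2020) use the Arzelà–Ascoli theorem. The closest argument to ours is that of Leclère (2026), who adapts a bounded monotone potential from reinforcement learning. His potential is an integral, or a sum over a net of states, and it still needs a Lipschitz estimate to spread an improvement over a ball.

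Counting linear functions instead of states recalls the proof of Philpott and Guan (2008) for linear problems, where only finitely many cuts can ever be generated. Rounding removes the need for such finiteness. Viewing bounds as sets of payoff vectors is familiar from repeated games (Judd, Yeltekin, and Conklin 2003). We are not aware of an earlier convergence proof for HSVI based on the count used here.

## Two-Player One-Sided POSGs

A game $G=\langle\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal O,\mathcal T,\mathcal R\rangle$ has finite sets of states, actions and observations. The first state has distribution $b^0\in\Delta(\mathcal S)$. In state $s$, the players simultaneously pick $a\in\mathcal A_1$ and $a'\in\mathcal A_2$. Player 2 pays $\mathcal R(s,a,a')$ to player 1, and an observation $o$ and a new state $s'$ are drawn with probability $\mathcal T_{s,a,a'}(o,s')$. Play continues forever, with discount factor $\gamma\in(0,1)$.

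Player 1 (he) sees only his own actions and the observations. Player 2 (she) sees the entire past and the current state. A strategy assigns a mixed action to each history its owner can see. Every discounted payoff lies between
$$L=\frac{\min\mathcal R}{1-\gamma}\qquad\text{and}\qquad U=\frac{\max\mathcal R}{1-\gamma}.$$
We assume $L<U$, as otherwise the initial bounds of the algorithm are already exact.

We identify a vector $\alpha\in\mathbb R^{\mathcal S}$ with the function $\alpha(b)=\langle\alpha,b\rangle$. Every affine function on $\Delta(\mathcal S)$ has this form. An inequality between functions is meant at all beliefs.

### Value of a Strategy and Value of the Game

**Definition 1.** The value $v_{\sigma_1}(b)$ of a strategy $\sigma_1$ of player 1 is the infimum, over strategies of player 2, of his expected payoff from initial belief $b$. The value function of the game is $v^*=\sup_{\sigma_1}v_{\sigma_1}$.

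Player 2 can respond separately to each initial state, so $v_{\sigma_1}$ is a vector in $[L,U]^{\mathcal S}$. For $\pi_1\in\Delta(\mathcal A_1)$ and a family of vectors $\boldsymbol\alpha=(\alpha^{a,o})$, define a vector by
$$\operatorname{comp}(\pi_1,\boldsymbol\alpha)(s)=\min_{a'}\sum_a\pi_1(a)\Big[\mathcal R(s,a,a')+\gamma\sum_{o,s'}\mathcal T_{s,a,a'}(o,s')\,\alpha^{a,o}(s')\Big].\tag{1}$$
A strategy $\sigma_1$ amounts to a first mixed action $\pi_1$ and a continuation $\sigma_1^{a,o}$ for each pair $(a,o)$. Player 2 can respond separately after each $(a,o,s')$, so
$$v_{\sigma_1}=\operatorname{comp}\big(\pi_1,(v_{\sigma_1^{a,o}})\big).\tag{2}$$

Any convex combination $\sum_i\lambda_iv_{\sigma_1^i}$ lies below the value of a single strategy, by the construction of Kuhn (1953). Let $r_i(h)$ be the product of the probabilities that $\sigma_1^i$ gives to player 1's actions along his history $h$. At $h$, mix the distributions $\sigma_1^i(h)$ with weights proportional to $\lambda_ir_i(h)$ (arbitrarily if all vanish). The corresponding product for the new strategy telescopes to $\sum_i\lambda_ir_i(h)$. It therefore earns the $\lambda$-average of the payoffs against every opponent.

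## Value Backup

Fix a belief $b$ and stage strategies $\pi_1\in\Delta(\mathcal A_1)$ and $\pi_2:\mathcal S\to\Delta(\mathcal A_2)$. Let $R^{\rm imm}_{\pi_1,\pi_2}$ be the expected immediate reward. The observation probabilities and next beliefs are determined by
$$\Pr[o|a,\pi_2]\;b^{a,o}_{\pi_2}(s')=\sum_{s,a'}b(s)\,\pi_2(s,a')\,\mathcal T_{s,a,a'}(o,s').$$
Pairs with $\Pr[o|a,\pi_2]=0$ are omitted throughout. Put $p(a,o)=\pi_1(a)\Pr[o|a,\pi_2]$. The *stage game* with continuation function $v$ has payoff and value
$$u_v(\pi_1,\pi_2)=R^{\rm imm}_{\pi_1,\pi_2}+\gamma\sum_{a,o}p(a,o)\,v(b^{a,o}_{\pi_2}),\qquad [Hv](b)=\min_{\pi_2}\max_{\pi_1}u_v(\pi_1,\pi_2).\tag{3}$$
Write $u_{\boldsymbol\alpha}$ for the same payoff with $\alpha^{a,o}$ replacing $v$ in the term $(a,o)$. Since $\pi_2$ is chosen state by state,
$$\operatorname{comp}(\pi_1,\boldsymbol\alpha)(b)=\min_{\pi_2}u_{\boldsymbol\alpha}(\pi_1,\pi_2).\tag{4}$$

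Suppose that $v$ is the pointwise maximum of a compact convex set $V$ of vectors. Then $u_v=\max_{\boldsymbol\alpha}u_{\boldsymbol\alpha}$, over families in $V$. The payoff $u_{\boldsymbol\alpha}$ is affine in $\pi_2$. It is also affine in the variables $(\pi_1(a),\pi_1(a)\alpha^{a,o})_{a,o}$, which range over a compact convex set. The minimax theorem says that min and max commute for a biaffine function on finite-dimensional compact convex sets (von Neumann 1928; Nikaido 1954). Hence
$$[Hv](b)=\max_{\pi_1,\boldsymbol\alpha}\operatorname{comp}(\pi_1,\boldsymbol\alpha)(b).\tag{5}$$
A maximizing $\pi_1$ secures $[Hv](b)$ in the stage game, because $u_v\ge u_{\boldsymbol\alpha}$. Thus both players have optimal stage strategies.

When $V=\operatorname{conv}\Gamma$ for a finite set $\Gamma$, Eq. (5) is the dual linear program solved by the algorithm. We write $L\Gamma(b)$ for a maximizing vector $\operatorname{comp}(\pi_1,\boldsymbol\alpha)$.

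## HSVI Algorithm for POSGs

Fix a norm on $\mathbb R^{\mathcal S}$ and a constant $K>0$. The algorithm stores a finite set $\Gamma$ of vectors and a finite set $\Upsilon$ of belief–value pairs. They define two functions on $\Delta(\mathcal S)$:

- The lower bound is $\underline v=\max_{\alpha\in\Gamma}\alpha$.
- The upper bound $\overline v$ is the greatest convex $K$-Lipschitz function with $\overline v(b)\le y$ for all $(b,y)\in\Upsilon$. It is the supremum of all such functions.

Let $\operatorname{gap}=\overline v-\underline v$. Initially, $\Gamma$ contains the value of the uniform strategy. The set $\Upsilon$ pairs each vertex $s$ with the value $y_s\in[L,U]$ of the game in which player 1 is also fully informed. He may ignore this information, so $v_{\sigma_1}(s)\le y_s$ for all $\sigma_1$.

Call the norm and $K$ *admissible* if every vector in $[L,U]^{\mathcal S}$ is $K$-Lipschitz on $\Delta(\mathcal S)$. Subtracting $(L+U)/2$ from all coordinates shows that the 1-norm with $K=(U-L)/2$ is admissible. This is the choice of Horák et al. (2023). The Euclidean norm is then admissible with any $K\ge\sqrt{|\mathcal S|}\,(U-L)/2$.

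**Algorithm 1** (Horák, Bošanský, and Pěchouček 2017). While $\operatorname{gap}(b^0)>\epsilon$, run a *trial* $\texttt{Explore}(b^0,0)$. The procedure $\texttt{Explore}(b,t)$ does the following, with the excess given by Definition 2 below.

1. Find $\pi_1$ optimal in $[H\overline v](b)$ and $\pi_2$ optimal in $[H\underline v](b)$.
2. Choose $(a,o)$ maximizing $p(a,o)\cdot\operatorname{excess}(b^{a,o}_{\pi_2},t+1)$.
3. If $\operatorname{excess}(b^{a,o}_{\pi_2},t+1)>0$, call $\texttt{Explore}(b^{a,o}_{\pi_2},t+1)$.
4. *Update at $b$:* add $L\Gamma(b)$ to $\Gamma$ and $(b,[H\overline v](b))$ to $\Upsilon$.

### Point-Based Updates

Primes denote the functions just after an update at $b$. The definitions and Eq. (5) give
$$\underline v'\ge\underline v,\qquad \overline v'\le\overline v,\qquad \underline v'(b)\ge[H\underline v](b),\qquad \overline v'(b)\le[H\overline v](b).\tag{6}$$
Let $d$ be the diameter of $\Delta(\mathcal S)$ in the chosen norm. Define the cube $B=[L-Kd,\,U]^{\mathcal S}$, whose side is $W=U-L+Kd$.

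**Lemma 1.** *At all times, each bound $v\in\{\underline v,\overline v\}$ takes values in $[L,U]$, and for every belief $b$ there is $\alpha\in B$ with $\alpha\le v$ and $\alpha(b)=v(b)$.*

In particular, Eq. (5) applies to $\overline v$ with $V=\{\alpha\in B:\alpha\le\overline v\}$, so each step of the algorithm is well defined.

*Proof.* By Eq. (1), $\Gamma$ stays inside $[L,U]^{\mathcal S}$, which settles the case of $\underline v$. The initial points and convexity give $\overline v\le U$. The constant $L$ lies below all points of $\Upsilon$, by induction, since $\overline v\ge L$ implies $[H\overline v](b)\ge L$. Hence $\overline v\ge L$.

Let $\alpha$ be an affine function supporting $\overline v$ at a relatively interior belief $b$. For all small $z$ parallel to the simplex, $\langle\alpha,z\rangle\le\overline v(b+z)-\overline v(b)\le K\|z\|$, so $\alpha$ is $K$-Lipschitz. As $\alpha(b)\ge L$ and $\alpha\le U$, we get $\alpha\in B$. For a boundary belief, take a limit of such vectors. □

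**Lemma 2.** *At all times, each vector of $\Gamma$ lies below the value of some strategy, so $\underline v\le v^*$. If the norm and $K$ are admissible, then also $v^*\le\overline v$.*

*Proof.* The first claim holds initially. A new vector has the form $\operatorname{comp}(\pi_1,\boldsymbol\alpha)$ with $\alpha^{a,o}\in\operatorname{conv}\Gamma$. By induction and Kuhn's construction, $\alpha^{a,o}\le v_{\sigma_1^{a,o}}$ for some strategies $\sigma_1^{a,o}$. Since comp is monotone, Eq. (2) supplies the required strategy.

Under admissibility, each $v_{\sigma_1}$ is linear and $K$-Lipschitz. It therefore lies below $\overline v$ as long as it lies below the points of $\Upsilon$, which it does initially. If all strategy values lie below $\overline v$, then Eqs. (2) and (4) give, for every $\sigma_1$ with first mixed action $\pi_1$,
$$v_{\sigma_1}(b)\le\min_{\pi_2}u_{\overline v}(\pi_1,\pi_2)\le[H\overline v](b).$$
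So they all lie below the next point as well. Take the supremum over $\sigma_1$. □

### Forward Exploration

**Definition 2.** For a parameter $R>0$, put $\eta=R(U-L)$ and
$$\rho(0)=\epsilon,\qquad\gamma\rho(t+1)=\rho(t)-2\eta,\qquad\operatorname{excess}(b,t)=\operatorname{gap}(b)-\rho(t).$$

These are the original thresholds, written recursively. The algorithm requires $\rho$ to increase without bound. Since $\rho(t)=\frac{2\eta}{1-\gamma}+\gamma^{-t}\big(\epsilon-\frac{2\eta}{1-\gamma}\big)$, the permitted parameters are exactly those with
$$0<2\eta<(1-\gamma)\epsilon.\tag{7}$$

**Lemma 3.** *Under (7), every trial is finite and contains an update that moves one of the bounds by more than $\eta$ at some belief.*

*Proof.* A call at $(b,t)$ is made only if $\rho(t)<\operatorname{gap}(b)\le U-L$, so the trial has a deepest call $(b,t)$. There the largest weighted excess in step 2 is nonpositive, and hence all of them are. No update has yet occurred in this trial. By (6) and the optimality of $\pi_1$ and $\pi_2$,
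$$\operatorname{gap}'(b)\le u_{\overline v}(\pi_1,\pi_2)-u_{\underline v}(\pi_1,\pi_2)=\gamma\sum_{a,o}p(a,o)\operatorname{gap}(b^{a,o}_{\pi_2})\le\gamma\rho(t+1)<\operatorname{gap}(b)-2\eta.$$
One of the two bounds accounts for more than $\eta$ of this decrease. □

### Convergence of the Algorithm

**Theorem 1.** *Assume (7). For any norm, any $K>0$ and any resolution of ties, Algorithm 1 stops after at most $2(1+W/\eta)^{|\mathcal S|}$ trials. If the norm and $K$ are admissible, its output satisfies*
$$\underline v(b^0)\le v^*(b^0)\le\overline v(b^0)\le\underline v(b^0)+\epsilon,$$
*and the strategy that Lemma 2 associates with a best vector of $\Gamma$ at $b^0$ is $\epsilon$-optimal.*

*Proof.* Let $F$ be the grid of mesh $\eta$ in $B$, starting at its lowest corner, so that $|F|\le(1+W/\eta)^{|\mathcal S|}$. Define
$$N(v)=|\{f\in F: f\le v\}|.$$
By (6), $N(\underline v)$ never decreases and $N(\overline v)$ never increases.

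Consider the update given by Lemma 3. Name the two versions of the bound it moves $v$ and $w$, so that $v\le w$ and $w(b)>v(b)+\eta$. By Lemma 1, some $\alpha\in B$ satisfies $\alpha\le w$ and $\alpha(b)=w(b)$. Round its coordinates down to obtain $f\in F$. Then
$$f\le w\qquad\text{and}\qquad f(b)\ge w(b)-\eta>v(b),$$
so $N(w)>N(v)$.

The integer $N(\overline v)-N(\underline v)$ thus decreases in every trial. It stays between $-|F|$ and $|F|$, so there are at most $2|F|$ trials. The remaining claims follow from the stopping test and Lemma 2. □

## Complements

The proof of Theorem 1 does not depend on this section.

### Algorithm Settings

**The Lipschitz constant.** The Euclidean norm with $K=U-L$, as printed in the 2017 paper, is admissible for $|\mathcal S|\le4$. For larger games it can produce a wrong answer.

Take 16 absorbing states, eight of them called good, with one observation and one action for player 2. Player 1 has two actions. The first pays $1-\gamma$ in good states, and all other rewards are zero, so $L=0$ and $U=1$. Let $b^0$ be uniform on the good states and $b'$ uniform on the others. Then $v^*(b^0)=1$, $v^*(b')=0$ and $\|b^0-b'\|_2=1/2$, so $v^*$ is not 1-Lipschitz.

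The initial points force $\overline v(b')\le0$. Hence $\overline v(b^0)\le1/2$ as soon as the Lipschitz envelope is taken. The uniform strategy has value $1/2$ at $b^0$, so Algorithm 1 stops with error $1/2$. The accuracy claim therefore needs a hypothesis on $K$, although termination does not.

**Approximation and pruning.** Termination uses only (6) and the conclusion of Lemma 1. It therefore holds for any approximate envelope that satisfies (6) and keeps $\overline v$ convex, uniformly Lipschitz and within $[L,U]$. Removing redundant vectors or points changes neither bound and does not affect the count.

**Updates during the descent.** Later versions also update at $b$ between steps 1 and 2; see Algorithm 2 of Kaplowitz et al. (2026), which follows Horák et al. (2023). Consider this update in the deepest call, and put $\theta=\max(\operatorname{gap}-\operatorname{gap}')$. The excesses are now measured with $\operatorname{gap}'$, so the computation in Lemma 3 gives
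$$\rho(t)-\theta<\operatorname{gap}'(b)\le\gamma\big(\rho(t+1)+\theta\big)=\rho(t)-2\eta+\gamma\theta.$$
Thus $\theta>\eta$, and some bound moves by more than $\eta/2$. Theorem 1 follows for this version with a grid of mesh $\eta/2$.

### Number of Trials

Counting paraboloids permits a coarser grid. The saving is the square root familiar from polyhedral approximation of convex bodies (Dudley 1974; Bronshtein and Ivanov 1975).

**Proposition 1.** *Assume (7) and let $n=|\mathcal S|$. Algorithm 1 runs at most $2(1+24W/\eta)\big(1+8\sqrt{nW/\eta}\big)^{n-1}$ trials.*

*Proof.* If any trial is run, then $\eta<\epsilon<W$. The proof of Theorem 1 works for any finite family $F$ of functions with this property: for each $\alpha\in B$ and belief $b$, some $f\in F$ satisfies $f\le\alpha$ and $f(b)\ge\alpha(b)-\eta$.

Fix a state $s_0$ and put $h=\sqrt{W\eta/n}$. Let $F$ consist of the functions
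$$f(x)=\langle z,x\rangle+c-W\|x\|_2^2,$$
where $z\in(h\mathbb Z)^{\mathcal S}$, $z(s_0)=0$, $\|z\|_\infty\le4W$, $c\in\frac\eta2\mathbb Z$ and $|c-U|\le6W$. Then $2|F|$ is at most the stated bound.

Given $\alpha$ and $b$, shift all coordinates of $\alpha+2Wb$ equally so that coordinate $s_0$ vanishes. Round down to $z\in(h\mathbb Z)^{\mathcal S}$. Then $\|z\|_\infty\le3W+h\le4W$, and the change $e$ caused by rounding satisfies $\|e\|_2^2\le W\eta$. Choose $c\in\frac\eta2\mathbb Z$ with $-\eta\le f(b)-\alpha(b)\le-\eta/2$. This forces $|c-U|\le6W$, so $f\in F$. For every belief $x$,
$$f(x)-\alpha(x)=f(b)-\alpha(b)+\langle e,x-b\rangle-W\|x-b\|_2^2\le-\frac\eta2+\frac{\|e\|_2^2}{4W}<0.\qquad\square$$

For a fixed game and $\eta=(1-\gamma)\epsilon/4$, this gives $O(\epsilon^{-(n+1)/2})$ trials. Packing the simplex at each depth gives $O(\epsilon^{-(n-1)}\log(1/\epsilon))$, which is weaker for every $n\ge3$.

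## Conclusions

HSVI for one-sided POSGs terminates because each trial either brings a grid vector under the lower bound or removes one from under the upper bound, and neither change is ever undone. A direct induction on strategies shows that admissible bounds enclose the value. Together these facts prove convergence for the unchanged search procedure and the full range of its parameter $R$. The count uses only monotonicity and bounded supporting vectors, so it may also be useful for other methods that refine convex bounds.
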